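\documentclass[aps,prl,onecolumn,amssymb,amsmath,nobibnotes]{revtex4}
\usepackage{bm}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\avg}[1]{\left< #1 \right>}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{Sharp concavity of the spherical integral and the reach of the universal covariance formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a regular one-cut Coulomb gas, the limiting variance of a smooth linear statistic is given by a formula that involves only the spectral edges. We determine how far this formula survives as an upper bound when the gas is coupled to $k$ arbitrary bounded external sources through Harish-Chandra--Itzykson--Zuber integrals. The gas lives on a compact interval, in any continuous potential, with $\beta=1$ or $2$. Variances are read off the limiting free energy, which amounts to averaging them over an arbitrarily small window of potentials. For monotone statistics and $k\le4$, the formula is an upper bound as it stands. For general $C^1$ statistics and $k\le3$, it is an upper bound after multiplication by $4/(4-k)$. One-cut examples show that this factor is optimal, and that no factor works for $k=4$. The equilibrium measure is unique for $k\le 4$, while for $k\ge5$ both uniqueness and the monotone bound can fail. These results follow from a sharp concavity inequality for the large-$N$ spherical integral, valid for every compactly supported source.
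\end{abstract}

\maketitle

\textit{Introduction - } The conductance of a chaotic quantum dot with two wide, equal, ideal leads varies from sample to sample with variance $1/8\beta$, whatever the shape of the dot \cite{beenakker}. The explanation is electrostatic. The conductance is a \emph{linear statistic} $A=\sum_i a(\lambda_i)$ of a gas of eigenvalues, and the energy of this gas has two parts: $\mathrm{i}.)$ a logarithmic repulsion, quadratic in the density, and $\mathrm{ii}.)$ a confining potential, linear in the density. Only the first contributes to the stiffness against small fluctuations. This mechanism underlies the variance formulas of Dyson--Mehta \cite{dm} and Beenakker \cite{beenakker}, and Johansson's theorem \cite{johansson}. Cunden and Vivo \cite{cv} unified these formulas into one expression for the covariance, in which the ensemble enters only through the two edges of the spectrum. They proposed the biorthogonal case as a direction for further work.

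A basic source of biorthogonal ensembles is the coupling of a random matrix to a fixed one, an \emph{external source} \cite{source,bk}. Integrating out the eigenvectors then multiplies the eigenvalue density by a Harish-Chandra--Itzykson--Zuber (\textsf{HCIZ}), or spherical, integral \cite{hciz}. Deformed Gaussian and correlated Wishart matrices carry one such factor. Non-intersecting Brownian bridges with prescribed end points carry two. At a site with $k$ neighbors in the Kazakov--Migdal model \cite{km} there are $k$, once the neighboring spectra are frozen. Each factor adds to the energy a nonlinear functional of the density, so the covariance is no longer fixed by the edges. Can the edges still \emph{bound} the fluctuations, for all potentials and all sources at once?

Source-dependent covariances are known for deformed Wigner and sample covariance matrices \cite{deformed}, and for multiple orthogonal polynomial ensembles whose recurrence coefficients converge \cite{dfk}. For general potentials and sources, the main tool is Matytsin's hydrodynamic formula \cite{matytsin}, proved in \cite{gz,guionnet}. The closest earlier result known to us is Guionnet's observation \cite{guionnet} that Matytsin's action is convex. It implies that one source removes at most \emph{one half} of the Coulomb stiffness. This gives a bound of twice the edge formula for one source, and no such bound for two.

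In this Letter we show that a source removes at most \emph{one quarter} of the stiffness, and that a quarter is optimal. The loss comes entirely from the interaction between eigenvalues displaced to the left and eigenvalues displaced to the right, and we bound it by an explicit double integral. From this we obtain, for every number of sources, the best constants with which the edge formula bounds the variance read off the limiting free energy (Table~\ref{tab}).

\begin{table}[h]
\begin{tabular}{||l | c c c c c c||}
\hline
number of sources $k$ & $\ 0\ $ & $\ 1\ $ & $\ 2\ $ & $\ 3\ $ & $\ 4\ $ & $\ \ge5\ $\\
\hline\hline
monotone statistics & $1$ & $1$ & $1$ & $1$ & $1$ & $\infty$\\
\hline
all $C^1$ statistics & $1$ & $4/3$ & $2$ & $4$ & $\infty$ & $\infty$\\
\hline
equilibrium measure always unique & yes & yes & yes & yes & yes & no\\
\hline
\end{tabular}
\caption{The best constant $K$ in $\Var_s(A)\le K\,\C_J(a)$, over all continuous potentials and all sources, in the setting of Theorem 2.}\label{tab}
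\end{table}

\textit{Setting and results - } Let $\beta\in\{1,2\}$. A \emph{source} is a sequence of real diagonal $N\times N$ matrices $D$, of bounded norm, whose spectral measures converge to some $\nu$. Its spherical integral is
\be
I_N(D,\bm\lambda)=\int\de U\,\exp\Big[\frac{\beta N}{2}\Tr D\,U\,\mathrm{diag}(\bm\lambda)\,U^\dagger\Big],
\ee
with $U$ Haar orthogonal ($\beta=1$) or unitary ($\beta=2$). If the $\lambda_i$ stay bounded and their empirical measure tends to $\rho$, then
\be
\I(\nu,\rho)=\lim_{N\to\infty}\frac{2}{\beta N^2}\ln I_N(D,\bm\lambda)\label{limit}
\ee
exists and does not depend on $\beta$ \cite{gz,bgh}.

Write $\Sigma(\rho)=\iint\ln|x-y|\,\de\rho(x)\de\rho(y)$. For a function $h$ on $\R$, with positive and negative parts $h_\pm\ge0$, put
\be
E(h)=\frac12\iint\Big(\frac{h(x)-h(y)}{x-y}\Big)^2\de x\,\de y,\qquad
X(h)=\iint\frac{h_+(x)\,h_-(y)}{(x-y)^2}\,\de x\,\de y .
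\ee
Expanding the squares gives
\be
E(h)=E(h_+)+E(h_-)+2X(h)=E(|h|)+4X(h).\label{split}
\ee
Let $\rho_0,\rho_1$ be compactly supported probability measures with finite $\Sigma$. Throughout, we attach to such a pair
\be
\rho_\theta=(1-\theta)\rho_0+\theta\rho_1\quad(0\le\theta\le1),\qquad h(x)=(\rho_1-\rho_0)\big((-\infty,x]\big).
\ee
By Fourier transform, $E(h)=-\Sigma(\rho_1-\rho_0)$ is the Coulomb energy of the difference. Hence
\be
\Sigma(\rho_\theta)=(1-\theta)\Sigma(\rho_0)+\theta\,\Sigma(\rho_1)+\theta(1-\theta)E(h).\label{sigma}
\ee

\smallskip\noindent\textbf{Theorem 1.} \emph{For every such pair and every compactly supported probability measure $\nu$,}
\be
(1-\theta)\,\I(\nu,\rho_0)+\theta\,\I(\nu,\rho_1)-\I(\nu,\rho_\theta)\ \le\ \theta(1-\theta)\iint\frac{h_+(x)\,h_-(y)}{(x-y)^2}\,\de x\,\de y .\label{main}
\ee
\emph{There are cases of equality with $X(h)/E(h)$ arbitrarily close to $1/4$. Consequently, on compactly supported probability measures with finite $\Sigma$, the functional $\I(\nu,\cdot)+c\,\Sigma$ is concave for every $\nu$ if and only if $c\ge1/4$, and it is then strictly concave.}\smallskip

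Now fix a compact interval $\Lambda$, a continuous potential $V$ on $\Lambda$, and sources $D_1,\dots,D_k$ with limits $\nu_1,\dots,\nu_k$. We study the probability density
\be
\mathcal P(\bm\lambda)=\frac1{\mathcal Z}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\ \mathrm e^{-\beta N\sum_iV(\lambda_i)}\prod_{l=1}^kI_N(D_l,\bm\lambda),\qquad\bm\lambda\in\Lambda^N.\label{jpd}
\ee
For $k=0$ it is the gas of \cite{cv}. Its \emph{equilibrium measures} are the minimizers, among probability measures on $\Lambda$, of
\be
\F_V(\rho)=\int V\de\rho-\frac12\Sigma(\rho)-\frac12\sum_{l=1}^k\I(\nu_l,\rho).
\ee
For $a\in C^1(\Lambda)$ and $J=[\lambda_-,\lambda_+]\subset\Lambda$, the variance given by the edge formula of \cite{cv} can be written in the Chebyshev form \cite{johansson}
\be
\C_J(a)=\frac1{2\beta}\sum_{n\ge1}n\,a_n^2,\qquad a\Big(\frac{\lambda_++\lambda_-}2+\frac{\lambda_+-\lambda_-}2\cos\psi\Big)=\sum_{n\ge0}a_n\cos n\psi .\label{cv}
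\ee
The derivation in \cite{cv} lets $N\to\infty$ and then computes the response to a change of potential. We take limits in the same order. Let $\Var^{(r)}(A)$ be the exact finite-$N$ variance of $A=\sum_ia(\lambda_i)$ in the potential $V-ra/\beta$. For $s>0$ define
\be
\Var_s(A)=\lim_{N\to\infty}\int_{-s}^{s}\frac{s-|r|}{s^2}\,\Var^{(r)}(A)\,\de r=\lim_{N\to\infty}\frac{\ln\big(\avg{\mathrm e^{sNA}}\avg{\mathrm e^{-sNA}}\big)}{s^2N^2},\label{vars}
\ee
where $\avg{\cdot}$ refers to \eqref{jpd}. The weight in the integral has mass one. The limit is a second difference of the limiting free energy, and it always exists.

\smallskip\noindent\textbf{Theorem 2.} $\mathrm{i}.)$ \emph{Let $k\le4$. Every continuous potential has a unique equilibrium measure. Let $a\in C^1(\Lambda)$ and $s>0$, and let $J\subset\Lambda$ be a closed interval that carries the equilibrium measures of $V$ and $V\pm sa/\beta$. Then}
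\begin{align}
\Var_s(A)&\le\C_J(a)&&\text{\emph{if $a$ is monotone on $J$,}}\label{mono}\\
\Var_s(A)&\le\frac4{4-k}\,\C_J(a)&&\text{\emph{for every $a$, if $k\le3$.}}\label{gen}
\end{align}
$\mathrm{ii}.)$ \emph{Let $1\le k\le4$ and $0<K<4/(4-k)$, where $4/0=\infty$. On $\Lambda=[-\frac12,\frac12]$ there are $k$ sources, a Lipschitz potential and a polynomial $a$ with the following properties. The equilibrium measure has support $\Lambda$, its density is smooth and positive in the interior, and}
\[
\liminf_{s\to0}\Var_s(A)>K\,\C_\Lambda(a).
\]
$\mathrm{iii}.)$ \emph{Let $k\ge5$. On the same interval there are $k$ sources and a polynomial potential with more than one equilibrium measure. For some increasing polynomial $a$ and some $c>0$, they satisfy $\Var_s(A)\ge c/s$ for all $s>0$.}\smallskip

Several comments are in order. First, $J=\Lambda$ is always allowed. If the edges move continuously with the potential, as in the regular one-cut situation, then $J$ can be shrunk to the true edges as $s\to0$. No regularity of the equilibrium measure is needed in part $\mathrm{i}.)$.

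Second, the bounds constrain ordinary variances. Apply them at every base point $r$, and use Fatou's lemma and Lebesgue's differentiation theorem. It follows that $\liminf_N\Var^{(r)}(A)$ obeys \eqref{mono} and \eqref{gen}, with $J=\Lambda$, for almost every $r$. If the variance has a limit that is continuous in $r$, this limit obeys them for every $r$.

Third, the average in \eqref{vars} cannot simply be dropped, even without sources. Take $\beta=2$ and a quartic potential whose spectrum is $[-q,-p]\cup[p,q]$. The variance of the trace then alternates with the parity of $N$ between the limits $(q\pm p)^2/4$ \cite{pastur}, whereas $\C_{[-q,q]}(x)=q^2/4$.

Fourth, the right side of \eqref{main} vanishes when $h$ has constant sign. Thus $\I(\nu,\cdot)$ is itself concave between any two stochastically ordered spectra. No source softens the gas against a displacement in a single direction.

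Fifth, the gain from $1/2$ to $1/4$ requires the source to be held fixed. Guionnet's convexity says that $\I(\nu,\rho)+c\,\Sigma(\nu)+c\,\Sigma(\rho)$ is \emph{jointly} concave for $c=1/2$, and there $1/2$ is optimal. To see this, take $\nu=\rho$ to be a smooth density dilated by a large factor. A static flow shows that the action in \eqref{mat} below tends to zero, so $\I(\rho,\rho)+\Sigma(\rho)$ is asymptotically affine in $\rho$. On the other hand, $E(h)$ is dilation invariant.

\textit{Examples - } We begin with two observables studied in \cite{cv}. On $\Lambda=[0,1]$ the Landauer conductance $G=\sum_i\lambda_i$ is monotone, and so are the traces of powers. For $k\le4$ and spectra in $J=[0,\lambda_+]$, Eq.~\eqref{mono} gives
\be
\Var_s\Big(\sum_i\lambda_i^n\Big)\le\frac{n}{2\beta}\binom{2n}{n}^2\Big(\frac{\lambda_+}4\Big)^{2n}\le\frac{\lambda_+^{2n}}{2\pi\beta}.
\ee
In particular $\Var_s(G)\le1/8\beta$. The value for the ideal symmetric cavity is therefore the maximum over all potentials and up to four sources. Likewise, the large-$n$ asymptotics found in \cite{cv} becomes an upper bound for every $n$.

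Next, monotonicity cannot be removed from \eqref{mono}, as a Gaussian computation already suggests. Let $\mathcal G$ be a Gaussian matrix with limiting spectrum $[-2,2]$, and let $D$ have eigenvalues $\pm1$ in equal numbers. The limiting spectrum of $\mathcal G+D$ is $J=[-\frac{3\sqrt3}2,\frac{3\sqrt3}2]$ \cite{source}. The variance of $\Tr(\mathcal G+D)^2$ tends to $4/\beta+8/\beta=12/\beta$, which exceeds $\C_J(x^2)=729/64\beta$.

As an example with $k=2$, take $N$ non-intersecting Brownian bridges of diffusivity $1/N$, running from the spectrum of $D$ to that of $D'$. Observe them at time $t$, conditioned to lie in $\Lambda$. By the Karlin--McGregor and \textsf{HCIZ} formulas their law is \eqref{jpd}, with $\beta=2$, a quadratic potential, and sources $D/t$ and $D'/(1-t)$. Hence $\Var_s(A)\le2\,\C_J(a)$ for all end points and all times.

Finally, Theorem 1 applies to Schur polynomials $s_\mu$. Suppose that the numbers $y_i$ and $(\mu_i+N-i)/N$ are bounded, with limiting distributions $\nu$ and $\rho$. By \cite{bgh}, Eq.~(1.22), the quantity $N^{-2}\ln\big[s_\mu(\mathrm e^{y_1},\dots,\mathrm e^{y_N})/\sqrt{s_\mu(1,\dots,1)}\big]$ tends to $\I(\nu,\rho)+\frac14\Sigma(\rho)$ plus a function of $\nu$. So a character at positive arguments, divided by the square root of its dimension, is asymptotically log-concave in the profile $\rho$ of the partition.

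\textit{Derivation - } Steps 1--5 prove Theorem 1, and Steps 6--8 prove Theorem 2.

\smallskip\noindent\emph{1. Known inputs.} Let $\mathcal L(\varrho,m)=m^2/\varrho+\pi^2\varrho^3/3$, which is a convex function. Define $S(\nu,\rho)$ as the infimum of the action $\int_0^1\!\int\mathcal L(\varrho,m)\,\de x\,\de t$ over \emph{flows} from $\nu$ to $\rho$. A flow is a weakly continuous path of probability measures from $\nu$ to $\rho$, with densities $\varrho(\cdot,t)$, that solves $\varrho_t+m_x=0$ in the sense of distributions. We use the following theorem (\cite{guionnet}, Property 2.2, Sec.~2.1.3 and Corollary 2.7 of the arXiv version). If $\nu$ and $\rho$ are compactly supported with finite $\Sigma$, then
\be
\I(\nu,\rho)=-\frac12S(\nu,\rho)-\frac12\Sigma(\nu)-\frac12\Sigma(\rho)+\frac12\int x^2\,\de(\nu+\rho)+\text{const},\label{mat}
\ee
and the infimum is attained by a flow with compact support.

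We also use that $\I(\nu,\rho)$ is Lipschitz in the $L^1$ distance between distribution functions, in each argument, when the supports lie in a fixed compact set. This follows from $|\Tr DU\mathrm{diag}(\bm\lambda-\bm\lambda')U^\dagger|\le\|D\|\sum_i|\lambda_i-\lambda_i'|$. In particular, $\I$ is weakly continuous there.

\smallskip\noindent\emph{2. A smooth flow between walls.} Optimal flows have free boundaries, which we avoid by confining the fluid. In Steps 2 and 3, let $\nu,\rho_0,\rho_1$ be smooth positive probability densities on $[-L,L]$, constant near $\pm L$. The quantile functions of $\nu$ and $\rho_\theta$ are smooth in $q\in[0,1]$ and affine near the ends. Their slopes lie in a fixed interval $[\delta,1/\delta]$. Extend them to $q\in\R$ by odd reflection through the points $(0,-L)$ and $(1,L)$.

Choose a smooth function $\kappa$, bounded above and below by positive constants, with $\kappa(p)=\pi^2p^{-4}$ on $[\delta,1/\delta]$. Consider
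\be
Y_{tt}+\kappa(Y_q)\,Y_{qq}=0,\qquad 0<t<1,\label{lag}
\ee
with $Y-2Lq$ of period $2$ in $q$. The boundary values are the quantile function of $\nu$ at $t=0$ and that of $\rho_\theta$ at $t=1$.

This is the Euler--Lagrange equation of a smooth, uniformly convex functional of $\nabla Y$ on a compact cylinder. By standard elliptic theory \cite{gt}, it has a unique solution, smooth up to the boundary. The linearized operator is $Z\mapsto Z_{tt}+(\kappa(Y_q)Z_q)_q$. It is invertible under Dirichlet conditions, so $Y$ is smooth in $\theta$ by the implicit function theorem. It also annihilates $Y_q$, so $\delta\le Y_q\le1/\delta$ by the maximum principle. By uniqueness $Y$ inherits the reflection symmetries, so $Y(0,t)=-L$ and $Y(1,t)=L$.

On the rectangle $R=[-L,L]\times[0,1]$, let $F(\cdot,t)$ be the inverse of $Y(\cdot,t)$. Put
\[
\varrho=F_x>0,\qquad m=-F_t,\qquad u=m/\varrho,\qquad f=u+\mathrm i\pi\varrho .
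\]
Since $m=0$ on the walls, $(\varrho,m)$ is a flow from $\nu$ to $\rho_\theta$. Call its action $S_L(\theta)$. At corresponding points we have $u=Y_t$, $\varrho=1/Y_q$ and $\varrho\varrho_x=-Y_{qq}/Y_q^4$. Thus \eqref{lag} reads $u_t+uu_x=\pi^2\varrho\varrho_x$. Together with the continuity equation, this is the complex Burgers equation
\be
f_t+ff_x=0.\label{burgers}
\ee

Its real part shows that there is a smooth function $\Pi$ on $R$ with $\Pi_x=2u=\partial_m\mathcal L$ and $\Pi_t=\pi^2\varrho^2-u^2=\partial_\varrho\mathcal L$. For any flow $(\tilde\varrho,\tilde m)$ supported in $R$, the integral $\iint(\Pi_t\tilde\varrho+\Pi_x\tilde m)$ depends only on the end points of the flow. The tangent-plane inequality for $\mathcal L$ then shows that
\be
S_L(\theta)\ \text{is the least action of a flow from $\nu$ to $\rho_\theta$ supported in $R$.}\label{least}
\ee

Let $H=\partial_\theta F$. It equals $h$ on the top side $t=1$ and vanishes on the other three sides of $R$. Differentiate the action twice in $\theta$. The term $\iint(\Pi_t\,\partial_\theta^2\varrho+\Pi_x\,\partial_\theta^2m)$ vanishes after integration by parts, because the end points are affine in $\theta$. The Hessian of $\mathcal L$, applied to $(\partial_\theta\varrho,\partial_\theta m)=(H_x,-H_t)$, leaves
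\be
S_L''(\theta)=\iint_R\Big[\frac2\varrho(H_t+uH_x)^2+2\pi^2\varrho H_x^2\Big]=\iint_R\frac2\varrho\,|H_t+fH_x|^2 .\label{second}
\ee

\smallskip\noindent\emph{3. Folding the fluid onto a half-plane.} The key estimate is
\be
S_L''(\theta)\ge2E(h_+)+2E(h_-).\label{key}
\ee
Its proof combines two known devices. One is the conformal structure defined by a solution of \eqref{burgers}, familiar from random tilings \cite{ko} and used for spherical integrals in \cite{bgh}. The other is to push a function forward by maximizing over fibers, as in capacity inequalities for quasiregular maps \cite{mrv}.

Let $\Cp$ be the open upper half-plane, and define
\be
z(x,t)=x+(1-t)f(x,t).
\ee
Since $\mathrm{Im}\,z=\pi(1-t)\varrho$, points with $t<1$ are sent into $\Cp$, while $z(x,1)=x$. By \eqref{burgers} we have $z_t+fz_x=0$, so the Jacobian of $z$ has modulus $\pi\varrho|z_x|^2$.

Because $\mathrm{Im}f>0$, the equation $z_t+fz_x=0$ says that $z$ is holomorphic in local isothermal coordinates. It is not constant. So in the interior of $R$ it is an open map with isolated critical points. On the top side $z_x=1$. Near a top point with $|x|<L$, it is therefore a diffeomorphism onto a relative neighborhood in $\overline{\Cp}$.

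Where $z$ is locally invertible, write $H=\phi\circ z$. Then $H_t+fH_x=(f-\bar f)\,\bar z_x\,\bar\partial\phi$, and hence
\be
\frac2\varrho\,|H_t+fH_x|^2=2\pi\,|\nabla\phi|^2\cdot\pi\varrho|z_x|^2 .\label{conf}
\ee
Thus \eqref{second} is $2\pi$ times a Dirichlet integral on a surface spread over $\Cp$. We have no control on the number of sheets. We keep only the highest value of $H$ above each point, and set
\be
M(\zeta)=\max\big(\{0\}\cup\{H(p):p\in R,\ z(p)=\zeta\}\big),\qquad\zeta\in\overline{\Cp}.
\ee
This function has compact support and equals $h_+$ on $\R$. It is upper semicontinuous, because $R$ is compact. A point with $H>0$ is either an interior point or a top point with $|x|<L$, and $z:R\to\overline{\Cp}$ is open at all such points. So $M$ is also lower semicontinuous.

Fix $\epsilon>0$ and let $M_\epsilon=(M-\epsilon)_+$. The compact set $R_\epsilon=\{H\ge\epsilon\}$ avoids the bottom and the walls, and there are no critical points near the top. So $R_\epsilon$ contains only finitely many critical points. Let $\zeta_0\in\Cp$ differ from their images. Then $\zeta_0$ has finitely many preimages in $R_\epsilon$, at which $z$ has smooth local inverses $w_1,\dots,w_n$. By compactness, these inverses account for all preimages in $R_\epsilon$ of points near $\zeta_0$. Hence $M_\epsilon=\max_j(H\circ w_j-\epsilon)_+$ near $\zeta_0$, an empty maximum being zero. So $M_\epsilon$ is Lipschitz there, and almost everywhere
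\[
|\nabla M_\epsilon|^2\le\sum_{j:\,H\circ w_j>\epsilon}|\nabla(H\circ w_j)|^2 .
\]
Integrating over $\Cp$ and changing variables with \eqref{conf} gives
\be
2\pi\iint_{\Cp}|\nabla M_\epsilon|^2\le\iint_{\{H>0\}}\frac2\varrho\,|H_t+fH_x|^2 .\label{fold}
\ee

Finite sets are removable for bounded functions with square-integrable gradient. So $M_\epsilon$ is a continuous Sobolev function on $\overline{\Cp}$ with boundary values $(h-\epsilon)_+$. Its Dirichlet integral is at least that of the harmonic extension of these values, which equals $E((h-\epsilon)_+)/\pi$. Letting $\epsilon\to0$, Fatou's lemma shows that the right side of \eqref{fold} is at least $2E(h_+)$. The same argument for $-H$ bounds the integral over $\{H<0\}$ from below by $2E(h_-)$. The two regions are disjoint, and \eqref{key} follows.

\smallskip\noindent\emph{4. Removing the walls.} Let $\nu,\rho_0,\rho_1$ be smooth, compactly supported densities. Choose $L$ so large that the optimal flows from $\nu$ to $\rho_0$ and to $\rho_1$ are supported in $|x|\le L-1$. Replace each density $\sigma$ by $\sigma^\epsilon=(1-\epsilon)\sigma+\epsilon/2L$ on $[-L,L]$. Steps 2 and 3 now apply, with $(1-\epsilon)h$ in place of $h$, and give
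\[
S(\nu^\epsilon,\rho_\theta^\epsilon)\le S_L(\theta)\le(1-\theta)S_L(0)+\theta S_L(1)-\theta(1-\theta)(1-\epsilon)^2\big[E(h_+)+E(h_-)\big].
\]
Mix each of the two optimal flows with the uniform fluid at rest. By \eqref{least} and the convexity of $\mathcal L$,
\[
S_L(i)\le(1-\epsilon)S(\nu,\rho_i)+\frac{\epsilon\pi^2}{12L^2},\qquad i=0,1.
\]
As $\epsilon\to0$ we have $S(\nu^\epsilon,\rho_\theta^\epsilon)\to S(\nu,\rho_\theta)$, since every other term of \eqref{mat} converges. Therefore
\[
S(\nu,\rho_\theta)\le(1-\theta)S(\nu,\rho_0)+\theta S(\nu,\rho_1)-\theta(1-\theta)\big[E(h_+)+E(h_-)\big].
\]
Inserting this and \eqref{sigma} into \eqref{mat}, and using \eqref{split}, we obtain \eqref{main}.

For general measures, convolve all three with a mollifier of width $\delta$. The left side of \eqref{main} converges as $\delta\to0$. The mollified function $h_\delta$ satisfies $E(h_\delta)\le E(h)$ by convexity, and $\liminf E(|h_\delta|)\ge E(|h|)$ by Fatou's lemma. By \eqref{split}, $\limsup X(h_\delta)\le X(h)$. This proves \eqref{main}. Strict concavity for $c\ge1/4$ follows from \eqref{sigma}, because $E(h)/4-X(h)=E(|h|)/4>0$ when $\rho_0\ne\rho_1$.

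\smallskip\noindent\emph{5. Cases of equality.} We use a strong two-level source, which splits the gas into two groups as in \cite{bk}. Let $\nu=\frac12(\delta_0+\delta_\gamma)$. Consider densities $\rho\le B$ with mass $\frac12$ on each of $[-\frac12,-\ell]$ and $[\ell,\frac12]$. We claim that, once $\gamma$ is large in terms of $B$ and $\ell$,
\be
\I(\nu,\rho)=\gamma\int_{x>0}x\,\de\rho(x)-\iint_{x>0>y}\ln(x-y)\,\de\rho(x)\de\rho(y)+c(\gamma).\label{two}
\ee

Take $\beta=2$, $N$ even, and $D$ with spectral measure $\nu$. The Laplace expansion of the confluent \textsf{HCIZ} determinant gives
\[
I_N=c_N(\gamma)\sum_{|Q|=N/2}\frac{\exp\big(N\gamma\sum_{i\in Q}\lambda_i\big)}{\prod_{i\in Q,\,j\notin Q}(\lambda_i-\lambda_j)} .
\]
Let $\lambda_i$ be the $(i-\frac12)/N$ quantile of $\rho$. Then $|i-j|/(BN)\le|\lambda_i-\lambda_j|\le1$, so $\prod_{j\ne i}|\lambda_i-\lambda_j|\ge\mathrm e^{-CN}$ with $C=C(B)$.

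Compare the term $Q_0=\{i:\lambda_i>0\}$ with a term $Q$ obtained from it by $r$ exchanges. The numerator drops by a factor $\mathrm e^{-2\ell\gamma Nr}$ or smaller. In the ratio of the denominators, pairs with no exchanged index cancel. The remaining factors for $Q_0$ are at most one, and those for $Q$ have a product of modulus at least $\mathrm e^{-2CNr}$. There are at most $N^{2r}$ such sets $Q$. So for $\ell\gamma>C$ the sum is $1+o(1)$ times the term $Q_0$, which proves \eqref{two}.

Now let $\rho_0,\rho_1$ be two such densities, with $h\ge0$ for $x>0$ and $h\le0$ for $x<0$. Two integrations by parts show that \eqref{two}, evaluated at $\rho_\theta$, is an affine function of $\theta$ plus $\theta^2X(h)$. So \eqref{main} is an equality.

It remains to choose $h$. Let $\chi$ be smooth, even, nonincreasing in $|x|$, equal to $1$ near $0$, and compactly supported in $(-\frac12,\frac12)$. Take
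\[
h(x)=\mathrm{sgn}(x)\,[\chi(x)-\chi(x/\epsilon)],\qquad 0<\epsilon<1 .
\]
By dilation invariance, $E(|h|)\le4E(\chi)$. By Fatou's lemma $E(h)\to\infty$ as $\epsilon\to0$, since the limit of $h$ has a jump. So $X(h)/E(h)\to1/4$. For fixed $\epsilon$, pick a smooth even density $\rho_0$ that is positive on the support of $h$ and vanishes near $0$ and near $\pm\frac12$. Multiply $h$ by a small constant, which preserves the ratio, and put $\rho_1=\rho_0+h'$. This completes the proof of Theorem 1.

\smallskip\noindent\emph{6. The upper bounds.} By compactness, the convergence in \eqref{limit} is uniform over $\bm\lambda\in\Lambda^N$. The large deviation principle for the Coulomb gas \cite{bg} and Varadhan's lemma then give $\ln\mathcal Z=-\beta N^2\min\F_V+o(N^2)$. The minimum is attained, because $\F_V$ is lower semicontinuous. So for any equilibrium measure $\rho_*$ of $V$,
\be
s^2\,\Var_s(A)=\sum_\pm\max_\rho\Big\{\pm s\int a\,\de(\rho-\rho_*)-\beta\big[\F_V(\rho)-\F_V(\rho_*)\big]\Big\}.\label{legendre}
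\ee
The maxima are attained at equilibrium measures of $V\mp sa/\beta$.

Put
\[
E_k(h)=E(h)-kX(h)=\Big(1-\frac k4\Big)E(h)+\frac k4E(|h|).
\]
Theorem 1 and \eqref{sigma} give
\be
\F_V(\rho_\theta)\le(1-\theta)\F_V(\rho_0)+\theta\F_V(\rho_1)-\tfrac12\theta(1-\theta)E_k(h).\label{convex}
\ee
For $k\le4$ we have $E_k(h)\ge E(|h|)$. So $\F_V$ is strictly convex, and its minimizer is unique. Taking $\rho_0=\rho_*$ and $\theta\to0$ in \eqref{convex} gives $\F_V(\rho_1)-\F_V(\rho_*)\ge\frac12E_k(h)$.

Let $\rho_1$ be either maximizer in \eqref{legendre}, so that $h$ vanishes outside $J$. If $h=0$, the corresponding term is zero. Otherwise it is at most
\be
s\Big|\int a'h\,\de x\Big|-\frac\beta2E_k(h)\le\frac{s^2}{2}\,\frac{\big(\int a'h\,\de x\big)^2}{\beta E_k(h)} .\label{term}
\ee
In the variable $\psi$ of \eqref{cv}, let $h_n=\int\cos n\psi\,\de h$. The Chebyshev expansion of the logarithm gives $E(h)=2\sum_{n\ge1}h_n^2/n$. Also $\int a'h\,\de x=-\sum_{n\ge1}a_nh_n$. By Cauchy--Schwarz,
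\be
\Big(\int a'h\,\de x\Big)^2\le\beta\,\C_J(a)\,E(h).\label{cs}
\ee
Since $E_k\ge(1-k/4)E$, Eqs.~\eqref{term} and \eqref{cs} prove \eqref{gen}.

Inequality \eqref{cs} also holds for $|h|$, whose variation is dominated by $\rho_*+\rho_1$. For monotone $a$ we have $|\int a'h|\le|\int a'|h||$. Together with $E_k(h)\ge E(|h|)$, this proves \eqref{mono}.

The constant $1$ in \eqref{mono} is attained for zero sources and $V=0$. Then $\rho_*$ is the arcsine law. For polynomial $a$ and small $s$, the choice $h_n=\pm sna_n/2\beta$ defines a probability measure, and it gives $\Var_s(A)=\C_\Lambda(a)$.

\smallskip\noindent\emph{7. One-cut examples for $k\le4$.} Let $\Lambda=[-\frac12,\frac12]$. Take all $k$ sources and the pair $\rho_0,\rho_1$ from Step 5, with $E_k(h)<E(h)/K$. This is possible because $E_k/E\to1-k/4$. Put $g(\theta)=\F_0(\rho_\theta)$, where $\F_0$ is the functional with $V=0$. Equality holds in \eqref{convex}, so
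\be
4\big[g(0)+g(1)-2g(\tfrac12)\big]<E(h)/K .\label{soft}
\ee

Now mix both $\rho_0$ and $\rho_1$ with a small proportion of the arcsine law on $\Lambda$, and keep the same names for the new $\rho_\theta$, $h$ and $g$. By continuity, \eqref{soft} survives. Each $\rho_\theta$ now has support $\Lambda$, with a density that is smooth and positive in the interior.

The function $g$ is convex, and the left side of \eqref{soft} is an average of the measure $g''$. A convex function has a second-order Taylor expansion almost everywhere. So there is a point $\theta_0\in(0,1)$ with such an expansion, at which $b:=g''(\theta_0)<E(h)/K$. By \eqref{convex}, $b>0$. Set $\rho_*=\rho_{\theta_0}$.

We next find a potential for which $\rho_*$ is the equilibrium measure. The function $V_0(x)=\int\ln|x-y|\,\de\rho_*(y)$ is smooth on $\Lambda$. If $\eta$ is the distribution function of $\rho-\rho_*$, then by Step 1
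\[
\F_{V_0}(\rho)-\F_{V_0}(\rho_*)=\tfrac12E(\eta)-\tfrac k2\big[\I(\nu,\rho)-\I(\nu,\rho_*)\big]\ge-C\|\eta\|_{L^1}.
\]
The left side is a convex function of $\eta\in L^1(\Lambda)$, taken to be $+\infty$ when $\eta$ does not come from a probability measure. The right side is concave and continuous, and both vanish at $\eta=0$. By the Hahn--Banach theorem, a bounded linear functional lies between them. Write it as $\int W'\eta\,\de x=-\int W\de(\rho-\rho_*)$, with $W$ Lipschitz. Then $\rho_*$ minimizes $\F_V$ for $V=V_0+W$.

Consequently $\F_V(\rho_{\theta_0+\tau})-\F_V(\rho_*)=\frac12b\tau^2+o(\tau^2)$. Use these measures in \eqref{legendre}, with $\tau=\pm s\int a\,\de h/(\beta b)$. The result is
\[
\liminf_{s\to0}\Var_s(A)\ge\frac{\big(\int a\,\de h\big)^2}{\beta b}.
\]
Let $a$ be the polynomial with $a_n=h_n/n$ for $1\le n\le n_0$, and with all other coefficients zero. Then $(\int a\,\de h)^2/(\beta\,\C_\Lambda(a))\to E(h)$ as $n_0\to\infty$. Since $E(h)/b>K$, part $\mathrm{ii}.)$ follows.

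\smallskip\noindent\emph{8. Coexistence for $k\ge5$.} Now Step 5 provides sources and a pair with $E_k(h)<0$. Equality in \eqref{convex} gives
\be
\F_0(\rho_{1/2})>\bar{\F}:=\tfrac12\big[\F_0(\rho_0)+\F_0(\rho_1)\big].\label{nonconvex}
\ee
Suppose that every polynomial potential had a unique equilibrium measure. Let $v(\rho)\in\R^n$ list the first $n$ moments of $\rho-\rho_{1/2}$, and set
\[
\Psi(y)=\min_\rho\big[\F_0(\rho)+y\cdot v(\rho)\big],\qquad y\in\R^n .
\]
Testing with $\rho_0$ and $\rho_1$ shows that $\Psi\le\bar{\F}$. By uniqueness and compactness, the minimizer $\rho^y$ is continuous in $y$. So the concave function $\Psi$ is differentiable, with gradient $v(\rho^y)$.

At the maximum of $\Psi(y)-|y|^2/2n$ we have $y=n\,v(\rho^y)$, and hence
\[
\F_0(\rho^y)+n|v(\rho^y)|^2\le\bar{\F}.
\]
Since $\F_0$ is bounded below, these measures converge to $\rho_{1/2}$ as $n\to\infty$. Lower semicontinuity then contradicts \eqref{nonconvex}.

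So some polynomial potential has two equilibrium measures $\rho_*\ne\rho_*'$. Every polynomial is a difference of two polynomials that increase on $\Lambda$. Thus $c=|\int a\,\de(\rho_*'-\rho_*)|>0$ for some increasing polynomial $a$. Both terms in \eqref{legendre} are nonnegative, and the choice $\rho=\rho_*'$ makes one of them at least $cs$. This proves part $\mathrm{iii}.)$.

\textit{Conclusions - } We have bounded the failure of concavity of the large-$N$ \textsf{HCIZ} integral by the double integral in \eqref{main}, which does not depend on the source and is attained. Each source can cancel up to a quarter of the Coulomb stiffness. It comes close to doing so when two groups of eigenvalues move in opposite directions across a narrow gap. For the averaged variance \eqref{vars}, this settles how far the edge formula extends as a bound: to three sources for general statistics, with the optimal factor $4/(4-k)$, and to four sources for monotone statistics, with no factor.

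Several questions remain. We have not proved that the finite-$N$ variance converges at a fixed potential, nor a central limit theorem. Inequality \eqref{convex} supplies a stability estimate of the kind that such a proof would need. The potentials in Step 7 come from a separation argument and are only known to be Lipschitz, so explicit analytic examples would be welcome. It would also be interesting to find a finite-$N$ form of \eqref{main}, and its analogue for the Poisson kernel that describes cavities with non-ideal leads.

\end{document}
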